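# Limits of Refining Adaptive Zeroth-Order Optimization: A Tight $d^{5/2}\epsilon^{-6}$ Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) methods such as ZO-AdaMM and R-AdaZO share one finite-difference estimator and differ in the rule that turns its estimates into steps. Shu et al. (2025) analyze them for function values bounded by $C$, with variance $\sigma^2$ and a coordinate-wise $L$-Lipschitz mean gradient, and argue that a better rule converges faster. We determine how much a rule can gain in this setting when noise dominates. We show that **(I)** *the worst-case smoothing bias* at radius $\mu$ is $\Theta(\mu Ld^{1/4})$; **(II)** *estimating one gradient* to accuracy $\epsilon$ takes $\Theta(d^{5/2}\sigma^2L^2/\epsilon^4)$ queries, with the best possible estimator; **(III)** *every update rule* that stays in place until it sees a nonzero difference needs $\Omega(d^{5/2}\sigma^2CL^3/\epsilon^6)$ queries to reach $\epsilon$-stationarity in high dimension; and **(IV)** *ZO-SGD, ZO-AdaMM and R-AdaZO all attain this bound*. The published guarantee for R-AdaZO can therefore be improved by a factor of at least order $d^3C^2/\sigma^2$, after which no refinement of the moment estimates gains more than a constant.

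## 1. Introduction

ZO optimization is used when a loss can be evaluated but cannot be differentiated at acceptable cost, as in black-box attacks and memory-limited fine-tuning. A typical method estimates the gradient from random finite differences and passes the estimate to an update rule. ZO-SGD (Ghadimi & Lan, 2013) takes a plain step, while ZO-AdaMM (Chen et al., 2019) uses first and second moment estimates.

Shu et al. (2025) keep the estimator fixed and improve the rule. Their method, R-AdaZO, builds the second moment from the squared first moment. Comparing two upper bounds, they obtain a speedup of order $((1+\beta_1)/(1-\beta_1))^{1/4}$ over ZO-AdaMM, which grows without limit as $\beta_1\to1$. This raises the question of how far the update rule can be refined.

We answer it under their assumptions, estimator and convergence criterion. For small $\epsilon$ and large $d$, the best update rule needs

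$$\Theta\!\left(d^{5/2}\,\sigma^2CL^3/\epsilon^6\right)$$

queries, with no logarithmic gap in any parameter (Thm. 5.8). The fractional exponent comes from the coordinate-wise smoothness assumption. It allows curvature $\sqrt d\,L$ in a few directions but only $L$ on average, and the smoothing bias is governed by the geometric mean of the two.

Our contributions are as follows.

- We construct two hard instances: a slope that large radii miss (Sec. 4.1) and a bounded chain that small radii traverse slowly (Sec. 4.2).
- We determine the order of the smoothing bias and the minimax cost of gradient estimation (Sec. 5.2).
- We prove matching bounds for update rules, and show that reporting a perturbed iterate, which leaves this class, saves a factor $\sqrt d$ (Sec. 5.3).

## 2. Related Work

**ZO Gradient Estimation.** The spherical estimator is unbiased for the gradient of the ball-smoothed objective (Flaxman et al., 2005). Under coordinate-wise smoothness, Shu et al. (2025) bound its bias for the true gradient by $\mu L\sqrt d$. Alabdulkareem & Honorio (2020) prove lower bounds for noisy gradient estimation on other function classes. We know of no earlier sharp bound for the coordinate-wise class.

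**ZO Update Rules.** The analysis of Shu et al. gives no better than $O(d^{11/2}C^3L^3/\epsilon^6)$ queries (see the remark after Thm. 5.8). The best earlier bound we know for this class follows from Akiyama (2026), who analyzes Gaussian ZO-SGD when the Hessian has bounded trace norm. That norm is at most $dL$ here, which gives $O(d^3\sigma^2CL^3/\epsilon^6)$ under a sixth-moment condition on the noise. Dbouk et al. (2026) find that the second moment of ZO-Adam is nearly constant across coordinates in high dimension, and that tuned ZO-SGD is competitive. Our lower bound supports the latter finding in the worst case, for rules with arbitrary memory and computation.

**Lower Bounds.** Chain constructions for stationarity are due to Carmon et al. (2020) and Arjevani et al. (2023). Shamir (2013) proves a quadratic dimension dependence for noisy convex problems. Peng et al. (2026) treat exact values under a trace bound. Closest to our chain is the $\Omega(d\epsilon^{-4})$ bound of Xia & Yuan (2026) for Lipschitz sample functions. We borrow their idea of a shared workspace whose moving center must be located before the next link is revealed. Their objective grows at infinity, which the present assumptions forbid. Ours is periodic, so its maxima and saddles must also be hard to find.

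## 3. Background

We minimize $F(\theta)=\mathbb E_\xi[f(\theta;\xi)]$ over $\mathbb R^d$, $d\ge2$, starting from $\theta_0=0$. Vector norms are Euclidean and matrix norms are operator norms unless marked otherwise. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide absolute constants.

**ZO Gradient Estimation.** Fix a radius $\mu>0$ and an integer $K\geq1$. Iteration $t$ draws a fresh sample $\xi_t$ and independent uniform directions $u_{t,k}\in\mathbb S^{d-1}$, and computes

$$y_{t,k}=f(\theta_{t-1}+\mu u_{t,k};\xi_t)-f(\theta_{t-1};\xi_t),\qquad \mathbf g_t=\frac d{K\mu}\sum_{k=1}^Ky_{t,k}u_{t,k}.\tag{1}$$

The conditional mean of $\mathbf g_t$ is $\nabla F_\mu(\theta_{t-1})$, where $F_\mu(\theta)$ is the average of $F$ over the ball of radius $\mu$ about $\theta$ (Flaxman et al., 2005).

**Adaptive ZO Optimization.** With $\mathbf m_0=0$, $\mathbf v_0\ge0$ and element-wise operations, R-AdaZO sets

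$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf m_t^2,\quad \theta_t=\theta_{t-1}-\frac{\eta\,\mathbf m_t}{\sqrt{\mathbf v_t+\zeta}}.$$

ZO-AdaMM, in the form studied by Shu et al., has $\mathbf g_t^2$ in place of $\mathbf m_t^2$.

**Update Rules.** An *update rule* fixes $\mu$ and $K$. It chooses $\theta_t$ as any measurable function of the past directions, the past differences and a private random seed, subject to one condition:

$$\theta_t=\theta_0\quad\text{as long as every difference observed so far is zero.}\tag{2}$$

This is a weak form of the zero-respecting property of Carmon et al. (2020). It holds for ZO-SGD, ZO-signSGD, ZO-RMSProp, ZO-AdaMM and R-AdaZO, with any schedules for $\eta,\beta_1,\beta_2,\zeta$. It also allows full-matrix preconditioners and rules that refit all past differences.

As in Shu et al., we measure convergence by

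$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|.$$

The number of function values used lies between $KT$ and $2KT$.

## 4. Hard Instances for Adaptive ZO Optimization

A large radius reduces the noise in (1) and increases its bias. Our first instance forces $\mu\lesssim\epsilon/(Ld^{1/4})$. Our second makes the cost grow as $d^2/\mu^2$.

### 4.1 A Slope That Large Radii Miss

Let $h(s)=\sqrt{1+s^2}-1$. For $\ell>0$ and $p\in[-1,1]^d$, define

$$S(\theta)=\frac1{\sqrt d}\sum_{i}p_i\,h'(\theta_i/\ell),\qquad R(\theta)=\frac1{\sqrt d}\sum_ih(\theta_i/\ell),$$

$$B_p(\theta)=A\,\sin(S(\theta))\,(1-R(\theta))_+^2,\qquad A=\frac{\sqrt d\,L\ell^2}{10}.\tag{3}$$

For $p=(1,\dots,1)$, the slope at the origin is of order $\sqrt d\,L\ell$. Yet in almost every direction the function vanishes beyond distance $12d^{1/4}\ell$. We use $h$ because a Euclidean cutoff at that radius would violate coordinate-wise smoothness near the axes.

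### 4.2 A Bounded Chain for Small Radii

Fix three smooth functions on $\mathbb R$:

- $\psi$ is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$, with $0\le\psi'\le10$.
- $\phi$ has period $12$, satisfies $|\phi|\le3$, equals $s$ on $[-2,2]$, and vanishes on $[3,9]$.
- $q$ is even and satisfies $q(s+6)=-q(s)$. Its derivative is $0$ on $[0,1]$, nonnegative on $[1,2]$, and at least $1+141\sup|\phi'|$ on $[2,3]$.

To obtain $q$, take $q'$ on $[0,6]$ to be a bump symmetric about $3$, set $q(3)=0$, and extend evenly with period $12$.

Write $\theta=(x,z_1,\dots,z_M)$, with a workspace $x\in\mathbb R^m$ and blocks $z_j\in\mathbb R^b$, where $M\le m$. Any remaining coordinates are unused. The hidden parameters are *phases* $p_j\in[-1,1]^m$ and *keys* $\kappa_j\in\{\pm1\}^b$. Set

$$w_j^+=\frac1b\sum_{l}\kappa_{j,l}\,\phi(\sqrt b\,z_{j,l}),\qquad w_j^-=\frac1b\sum_l\kappa_{j,l}\,\phi(\sqrt b\,z_{j,l}-6),$$

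$$o_j=1-(1-\psi(w_j^+))(1-\psi(w_j^-)),\qquad \rho_j=\frac1m\sum_i\cos(2\sqrt m\,x_i-2\pi p_{j,i}),$$

$$\lambda_j=\psi(\rho_j)+o_j+o_{j+1},\qquad a=p_1+\sum_{j<M}o_j(p_{j+1}-p_j),$$

with $o_0=1$ and $o_{M+1}=0$. For a small absolute constant $\delta>0$, the chain is

$$H=\frac1m\sum_i\cos(\sqrt m\,x_i-\pi a_i)+\sum_{j=1}^M\Big[\frac1b\sum_lq(\sqrt b\,z_{j,l})-7\big(\psi(w_j^+)-\psi(w_j^-)\big)-\delta\lambda_j(w_j^+-w_j^-)\Big].\tag{4}$$

Think of block $j$ as open when $o_j=1$. If exactly the first $j-1$ blocks are open, every critical point of the workspace term has $\rho_j=1$. This switches on a tilt that opens block $j$, and the workspace then moves to the next phase. The statistics $w_j^+$ and $w_j^-$ make the mechanism work at both the minima and the maxima of $q$.

## 5. Theoretical Analysis

We first state the assumptions and an information bound (Sec. 5.1). We then study gradient estimation (Sec. 5.2) and convergence (Sec. 5.3).

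### 5.1 Assumptions and Preliminaries

An *instance* is a measurable $f$, together with a law for $\xi$, that satisfies the two assumptions of Shu et al. (2025).

**Assumption 1.** *For all $\theta,\theta',\xi,i$, we have $|f(\theta;\xi)|\le C$ and $|\nabla_iF(\theta)-\nabla_iF(\theta')|\le L\|\theta-\theta'\|$.*

**Assumption 2.** *For all $\theta$, we have $\mathbb E_\xi|f(\theta;\xi)-F(\theta)|^2\le\sigma^2$.*

We take $0<\sigma\le C$, since the variance never exceeds $C^2$. With $c\in(0,1)$ a sufficiently small absolute constant, we use the conditions

$$\epsilon^2\le c\,\sigma^2L/C,\tag{5}$$

$$(CL/\epsilon^2)\log d\le c\,d.\tag{6}$$

Condition (5) says that noise dominates, and it implies $CL/\epsilon^2\ge1/c$. Condition (6) is a high-dimension requirement of the kind usual in chain lower bounds. Together they force $d$ to exceed a large constant.

Throughout, $\tau=\sigma/4$, and variables named $Z$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Both of our statistical lower bounds use the following lemma (proof in Appx. A.1).

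**Lemma 5.1.** *Let $p$ be uniform on $[-1,1]^m$. A randomized algorithm adaptively chooses $Q_1,\dots,Q_n$ and observes $G_p(Q_s)+\tau Z_s$. Suppose $G_p(Q)$ is continuously differentiable in $p$, with $\|\nabla_pG_p(Q)\|\le D$ for all $p$ and $Q$. If the algorithm outputs a set $U$ whose uniform measure is always at most $e^{-\gamma}$, where $\gamma>0$, then*

$$\mathbb P(p\in U)\le\frac{51nD^2/\sigma^2+1}{\gamma}.$$

**Remark.** Bounding mutual information by Fisher information through a log-Sobolev inequality is a known technique (Aras et al., 2019). It suits our bounded noise, whose translates have infinite Kullback–Leibler divergence.

### 5.2 Analysis on Gradient Estimates

We begin with the properties of (3) (proof in Appx. A.2).

**Lemma 5.2.** *The function $B_p$ has the following properties.*

*(a) $|B_p|\le A$, and each $\nabla_iB_p$ is $L$-Lipschitz.*

*(b) $B_p(0)=0$ and $\nabla B_p(0)=(L\ell/10)\,p$.*

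*(c) If $\mu\ge12d^{1/4}\ell$ and $u$ is uniform on $\mathbb S^{d-1}$, then $\mathbb P(B_p(\mu u)\ne0)\le2^{-d}$.*

*(d) $\|\nabla_pB_p(\theta)\|^2\le2A^2/\sqrt d$ for all $\theta$.*

This gives the lower half of a sharp bias bound (proof in Appx. A.3).

**Theorem 5.3.** *Every instance satisfies*

$$\sup_\theta\|\nabla F_\mu(\theta)-\nabla F(\theta)\|\le\sqrt2\,\mu Ld^{1/4}.$$

*If $L\mu^2\le C$, some instance has $\|\nabla F_\mu(0)-\nabla F(0)\|\ge\mu Ld^{1/4}/126$.*

**Remark.** This improves Lemma 5.1 of Shu et al. by a factor $d^{1/4}$. The next result shows that no other estimator has a better trade-off between bias and variance (proof in Appx. A.4).

**Theorem 5.4.** *Assume (5). Consider randomized algorithms that query $f$ at arbitrary adaptive points and may reuse samples. The least number of queries needed to output $\hat g$ with $\mathbb E\|\hat g-\nabla F(0)\|\le\epsilon$ on every instance is*

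$$\Theta\big(d^{5/2}\sigma^2L^2/\epsilon^4\big).$$

*It is attained by averaging (1) with $K=1$ and $\mu=\epsilon/(3Ld^{1/4})$.*

**Remark.** Averaging is the source of the variance reduction in the first moment estimate. At a fixed point it is already minimax optimal. In the worst case, surrogate models and query reuse improve on it by at most a constant factor.

### 5.3 Tight Convergence Analysis

Let $P=[p_1,\dots,p_M]$. Call $P$ *regular* if $P$ and the entry-wise matrices $\cos(2\pi P)$ and $\sin(2\pi P)$ all have norm at most $C_0\sqrt m$. Call a point *$j$-closed* if $\rho_l,w_l^+,w_l^-\le1/8$ for all $l\ge j$. Let $H_j$ be the function obtained from (4) by replacing $\psi(\rho_l)$ and $\psi(w_l^\pm)$ with $0$, wherever they occur, for all $l\ge j$. The next lemma collects the properties of the chain (proof in Appx. A.5).

**Lemma 5.5.** *There are absolute constants $C_0,C_1\ge1$ and $\delta,c_0\in(0,1)$ with the following properties.*

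*(a) A uniformly random $P$ is regular with probability at least $0.99$.*

*(b) If $P$ is regular, then $|H|\le C_1M$ and $\|\nabla^2H\|\le C_1$ everywhere, and $\|\nabla H\|\ge c_0$ wherever $o_M<1$.*

*(c) $H_j$ equals $H$ at $j$-closed points and depends only on $p_1,\dots,p_j$ and $\kappa_1,\dots,\kappa_{j-1}$. If $\|[p_1,\dots,p_{j-1}]\|\le C_0\sqrt m$, then for all $p_j,\theta,\theta'$,*

$$\big\|\nabla_{p_j}\big(H_j(\theta')-H_j(\theta)\big)\big\|\le C_1\|\theta'-\theta\|/\sqrt m.$$

Combining Lemmas 5.1 and 5.5 gives the cost of a small radius (proof in Appx. A.6).

**Theorem 5.6.** *Assume (5) and (6), and let $\epsilon/(dL)\le\bar\mu\le\epsilon/L$. There is an absolute constant $c_1>0$ with the following property. For every update rule with $\mu\le\bar\mu$ and*

$$KT\le c_1\frac{d^2\sigma^2CL}{\bar\mu^2\epsilon^4},$$

*some instance has $\min_{t<T}\|\nabla F(\theta_t)\|\ge2\epsilon$ with probability at least $0.95$. Condition (2) is not needed.*

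The matching upper bound holds for all three algorithms (proof in Appx. A.7).

**Theorem 5.7.** *Assume (5). Let $K=1$, $\mu\le\epsilon/L$, and*

$$\alpha=\frac{\epsilon^2\mu^2}{400\,d^2\sigma^2L},\qquad T\ge\frac{12800\,d^2\sigma^2CL}{\mu^2\epsilon^4}.$$

*On every instance, ZO-SGD with step size $\alpha$ satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla F_\mu(\theta_t)\|^2\le\epsilon^2/4$. So do R-AdaZO and ZO-AdaMM with any $\beta_1\in[0,1-d^{-1/2}]$ and $\beta_2\in[0,1)$, provided that*

$$\zeta\ge T\max\{\|\mathbf v_0\|_\infty,(2Cd/\mu)^2\},\qquad\eta=\alpha\sqrt\zeta.$$

**Remark.** This choice of $\zeta$ makes the preconditioner almost constant. Our main theorem shows that nothing is lost by doing so in the worst case (proof in Appx. A.8).

**Theorem 5.8 (Main result).** *Assume (5) and (6). The least $KT$ for which some update rule achieves $\mathcal E_T\le\epsilon$ on every instance is*

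$$\Theta\!\left(\frac{d^{5/2}\sigma^2CL^3}{\epsilon^6}\right).$$

*ZO-SGD, ZO-AdaMM and R-AdaZO each attain this order with $K=1$ and $\mu=\epsilon/(3Ld^{1/4})$.*

**Remark.** Write $\epsilon'$ for the accuracy parameter in Thm. 5.9 of Shu et al. Their bound contains the terms $\mu L\sqrt d$ and $\sqrt{Vd}\,\epsilon'$, where $V^2\gtrsim(1-\beta_1)C^2d/(K\mu^2)$. For an initial gap of order $C$, their Appx. A.8 takes $T\gtrsim CLd^{3/2}/((1-\beta_1)^2\epsilon'^4)$. Making both terms at most $\epsilon$ thus requires $KT\gtrsim d^{11/2}C^3L^3/\epsilon^6$.

Thm. 5.8 removes a factor $d^3C^2/\sigma^2$ from this expression and shows that nothing more can be removed. It also shows that, after tuning, R-AdaZO has at most a constant worst-case advantage over ZO-AdaMM, whatever $\beta_1$ it uses. Gains on particular problems remain possible.

Some restriction on the procedure is necessary for the exponent $5/2$, as the following consequence of Thm. 5.7 shows (proof in Appx. A.9).

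**Corollary 5.9.** *Assume (5), and run any method of Thm. 5.7 with $\mu=\epsilon/(4L)$. Let $u$ be an independent uniform direction. Then $T=O(d^2\sigma^2CL^3/\epsilon^6)$ iterations give*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t+\mu u)\|\le\epsilon.$$

## 6. Conclusion

In high dimension and with dominant noise, the setting in which R-AdaZO was analyzed has query complexity $\Theta(d^{5/2}\sigma^2CL^3/\epsilon^6)$. R-AdaZO attains this rate, and so does plain ZO-SGD. Further worst-case progress must change something other than the moment estimates, such as the reported point. We leave open the exact rate outside (5) and (6), and the exact rate of R-AdaZO with a varying radius or a random initial point.

## A. Proofs

We use three standard results.

- **Gaussian log-Sobolev inequality** (Gross, 1975). Under the standard Gaussian measure, $\mathrm{Ent}(g^2)\le2\,\mathbb E\|\nabla g\|^2$ for Lipschitz $g$.
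- **Spherical Poincaré inequality** (Bakry et al., 2014). A $\Lambda$-Lipschitz function on $\mathbb S^{d-1}$ has variance at most $\Lambda^2/(d-1)$.
- **Random matrix bound** (Vershynin, 2018, Thm. 4.4.5). An $m\times M$ matrix with independent, centered entries in $[-1,1]$ has norm $O(\sqrt m+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$.

### A.1 Proof of Lemma 5.1

It suffices to treat a fixed seed. Let $r(z)=\tau^{-1/2}\cos(\pi z/(2\tau))$ on $[-\tau,\tau]$ and $r=0$ elsewhere. Then

$$\int r^2=1,\qquad\int rr'=0,\qquad\int r'^2=\frac{\pi^2}{4\tau^2}.$$

Given $p$, the observations have density $\Psi_p^2$, where $\Psi_p(y)=\prod_sr(y_s-G_p(Q_s))$ and $Q_s$ depends only on $y_1,\dots,y_{s-1}$. Expand $\|\nabla_p\Psi_p\|^2$ and integrate in the order $y_n,\dots,y_1$. Each cross term vanishes at its larger index, because $\int rr'=0$. Hence

$$\int\|\nabla_p\Psi_p(y)\|^2\,dy\le\frac{\pi^2nD^2}{4\tau^2}.$$

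The uniform measure on the cube is the image of the standard Gaussian under a coordinate-wise $\sqrt{2/\pi}$-Lipschitz map. It therefore satisfies $\mathrm{Ent}(g^2)\le(4/\pi)\mathbb E\|\nabla g\|^2$. The mutual information between $p$ and the observations is thus

$$I=\int\mathrm{Ent}_p\big(\Psi_p(y)^2\big)\,dy\le\frac{\pi nD^2}{\tau^2}\le\frac{51nD^2}{\sigma^2}.$$

Under the product of the two marginals, $\{p\in U\}$ has probability at most $e^{-\gamma}$. Data processing gives $I\ge\gamma\,\mathbb P(p\in U)-\log2$, which proves the lemma. ∎

### A.2 Proof of Lemma 5.2

Direct computation gives $h\geq0$, $|h'|,|h''|,|h'''|\le1$ and $h'^2\le2h$.

**(a)** The bound $|B_p|\le A$ holds because $R\ge0$. Work in the variable $s=\theta/\ell$. The partial derivatives $\partial_iS$ and $\partial_iR$ are bounded by $d^{-1/2}$ and are $d^{-1/2}$-Lipschitz. In particular, $S$ and $R$ are $1$-Lipschitz. We have

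$$\partial_iB_p/A=\cos(S)(1-R)_+^2\,\partial_iS-2\sin(S)(1-R)_+\,\partial_iR.$$

The coefficient of $\partial_iS$ is bounded by $1$ and is $3$-Lipschitz. The coefficient of $\partial_iR$ is bounded by $2$ and is $4$-Lipschitz. So the right side is $10d^{-1/2}$-Lipschitz. Returning to $\theta$, the Lipschitz constant of $\nabla_iB_p$ is at most $10A/(\sqrt d\,\ell^2)=L$.

**(b)** At the origin, $S=R=0$ and $\nabla S=p/(\sqrt d\,\ell)$.

**(c)** The cone joining the origin to $\{u\in\mathbb S^{d-1}:\|u\|_1\le\sqrt d/6\}$ lies in the $\ell_1$ ball of radius $\sqrt d/6$. The Euclidean unit ball contains a cube of side $2/\sqrt d$. Comparing volumes,

$$\mathbb P\big(\|u\|_1\le\sqrt d/6\big)\le\frac{(\sqrt d/6)^d\,2^d/d!}{(2/\sqrt d)^d}\le(e/6)^d\le2^{-d}.$$

Outside this event, the average of $|\mu u_i/\ell|$ over $i$ is at least $2d^{-1/4}$. Since $h$ is even and convex,

$$R(\mu u)\ge\sqrt d\Big(\sqrt{1+4/\sqrt d}-1\Big)\ge1,$$

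and so $B_p(\mu u)=0$.

**(d)** The gradient in $p$ vanishes if $R\ge1$. Otherwise,

$$\|\nabla_pB_p\|^2\le\frac{A^2}d\sum_ih'(\theta_i/\ell)^2\le\frac{2A^2R}{\sqrt d}\le\frac{2A^2}{\sqrt d}.\qquad∎$$

### A.3 Proof of Thm. 5.3

By Assumption 1, $\nabla F$ is $\sqrt d\,L$-Lipschitz. Almost everywhere, each row of $\nabla^2F$ has norm at most $L$, so $|\operatorname{tr}\nabla^2F|\le dL$. By the divergence theorem, the derivative of $r\mapsto\mathbb E_uF(\theta+ru)$ equals $r/d$ times the average of this trace over the ball of radius $r$. Therefore

$$|\mathbb E_uF(\theta+ru)-F(\theta)|\le Lr^2/2,\tag{7}$$

and hence $|F_\mu-F|\le L\mu^2/2$.

Next we recall Landau's inequality. Suppose $|G|\le G_0$ and $\nabla G$ is $G_2$-Lipschitz. Taylor expansion at $\theta\pm te$, for a unit vector $e$, gives $|\langle\nabla G(\theta),e\rangle|\le G_0/t+G_2t/2$. Optimizing over $t$ yields

$$\|\nabla G\|^2\le2G_0G_2.\tag{8}$$

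Apply (8) to $G=F_\mu-F$, with $G_0=L\mu^2/2$ and $G_2=2\sqrt d\,L$. This gives the upper bound.

For the lower bound, take $f=F=B_p$ with $p=(1,\dots,1)$ and $\ell=\mu/(12d^{1/4})$. Then $A=L\mu^2/1440\le C$ and $\|\nabla F(0)\|=A/\ell=\mu Ld^{1/4}/120$. Since (1) is unbiased for $\nabla F_\mu$, Lemma 5.2(c) gives

$$\|\nabla F_\mu(0)\|\le\frac d\mu\,A\,2^{-d}\le\frac A{24\ell}.$$

The bias is therefore at least $\frac{23}{24}\cdot\frac{\mu Ld^{1/4}}{120}\ge\frac{\mu Ld^{1/4}}{126}$. ∎

### A.4 Proof of Thm. 5.4

**Upper bound.** Let $\mu\le\epsilon/L$ and $Y(u)=F(\theta+\mu u)-F(\theta)$. By (8), $\|\nabla F\|^2\le2C\sqrt d\,L$ everywhere. By (5), $CL\mu^2\le\sigma^2$ and $L\mu^2\le\sigma$. So (7), the spherical Poincaré inequality and Assumption 2 give

$$|\mathbb EY|\le\frac\sigma2,\qquad\operatorname{Var}Y\le\frac{4\sigma^2}{\sqrt d},\qquad\mathbb E[y^2\mid u]\le4\sigma^2+Y(u)^2,\tag{9}$$

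where $y$ is the noisy difference in (1). In particular, $\mathbb Ey^2\le8\sigma^2$.

Take $\mu=\epsilon/(3Ld^{1/4})$. The average of $n$ independent estimates has bias at most $\epsilon/2$ by Thm. 5.3. Its variance is at most $8d^2\sigma^2/(\mu^2n)$, which is at most $\epsilon^2/4$ once $n\ge288\,d^{5/2}\sigma^2L^2/\epsilon^4$.

**Lower bound.** Take $F=B_p$ with $p$ uniform on $[-1,1]^d$ and $\ell=320\epsilon/(\sqrt d\,L)$. Then $\nabla F(0)=32\epsilon p/\sqrt d$, and $A=10240\,\epsilon^2/(\sqrt d\,L)\le C/2$ by (5).

Suppose first that each query returns $F(\theta)+\tau Z$ with a fresh $Z$. An estimate with error at most $4\epsilon$ locates $p$ in a ball of radius $\sqrt d/8$. Such a ball has uniform measure at most $(\sqrt{2\pi e}/16)^d\le e^{-d}$. By Lemma 5.2(d), we may apply Lemma 5.1 with $\gamma=d$ and

$$D^2=2A^2/\sqrt d\asymp\epsilon^4/(d^{3/2}L^2).$$

If $n$ is at most a small constant times $d^{5/2}\sigma^2L^2/\epsilon^4$, the error is at most $4\epsilon$ with probability at most $0.1+1/d\le0.6$.

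We now realize this model in a way that allows sample reuse. Partition $\mathbb R^d$ into cubes of diameter $\varsigma$, and let $\iota(\theta)$ index the cube containing $\theta$. A sample $\xi$ consists of independent variables $Z_\iota$ and $U_\iota$ for all cubes, with $U_\iota$ uniform on $[0,1)$. Put

$$f(\theta;\xi)=\tau\big\lfloor F(\theta)/\tau+Z_{\iota(\theta)}+U_{\iota(\theta)}\big\rfloor.$$

This has mean $F(\theta)$ and satisfies $|f-F|\le\sigma/2$, so it is an instance.

The first answer for a given sample and cube is a randomized function of $F(\theta)+\tau Z$ with a fresh $Z$. All later answers for that sample and cube repeat it, unless the first argument of the floor was within $\varsigma\sup\|\nabla F\|/\tau$ of an integer. This exception has total probability at most $2n\varsigma\sup\|\nabla F\|/\tau$, which is at most $0.1$ for small $\varsigma$.

Thus the error exceeds $4\epsilon$ with probability at least $0.3$. For some $p$, the expected error exceeds $\epsilon$. ∎

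### A.5 Proof of Lemma 5.5

**(a)** Each of the three matrices has independent, centered entries in $[-1,1]$. The random matrix bound with $t=3$ and $M\le m$ determines $C_0$.

**(b), upper bounds.** The two translates of $\phi$ are never nonzero together, so $|w_j^+|+|w_j^-|\le3$. Also $0\le\lambda_j\le3$. Hence $|H|\lesssim M$.

Expanding the cosine in $\rho_j$ and using regularity gives $\sum_j\rho_j^2\le4C_0^2$. So at any point, at most $J_0=256C_0^2$ indices have $\rho_j\ge1/8$. Moreover, $\|\nabla\rho_j\|\le2$ and $\|\nabla^2\rho_j\|\le4$. We fix

$$\delta=\frac1{480J_0},\qquad c_0=\frac\delta{100C_0}.$$

Let dots denote derivatives along a unit vector $(e_0,e_1,\dots,e_M)$. Each of $w_j^\pm$, $\psi(w_j^\pm)$, $o_j$ and $\frac1b\sum_lq(\sqrt b\,z_{j,l})$ has first derivative $O(\|e_j\|)$ and second derivative $O(\|e_j\|^2)$. At most $J_0$ of the terms $\psi(\rho_j)$ have nonzero derivatives, so

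$$\sum_j\dot\lambda_j^2+\sum_j|\ddot\lambda_j|\lesssim1.$$

By the product rule and Cauchy–Schwarz, the sum over $j$ in (4) has second derivative $O(1)$.

For the workspace term, we have $\|\dot a\|\le2\|P\|\,\|\dot o\|\lesssim\sqrt m$ and $\|\ddot a\|_\infty\le2\sum_j|\ddot o_j|\lesssim1$. Its second derivative is therefore bounded in absolute value by

$$\frac1m\|\sqrt m\,e_0-\pi\dot a\|^2+\pi\|\ddot a\|_\infty\lesssim1.$$

**(b), gradient in one block.** We claim that

$$o_j<1\quad\Longrightarrow\quad\|\nabla_{z_j}H\|^2\ge\delta^2\lambda_j^2/8.\tag{10}$$

Let $E_j$ be the partial derivative of (4) in $o_j$, which enters through $a$, $\lambda_j$ and $\lambda_{j-1}$. Then $|E_j|\le2\pi+6\delta\le7$. Let $A^+=-\partial H/\partial w_j^+$ and $A^-=\partial H/\partial w_j^-$, including the dependence through $o_j$. These satisfy

$$A^\pm=\delta\lambda_j+\psi'(w_j^\pm)\big[7\mp(1-\psi(w_j^\mp))E_j\big]\in[\delta\lambda_j,\,141].$$

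Fix a coordinate $l$. Write $\kappa=\kappa_{j,l}$ and $\sqrt b\,z_{j,l}=6k+s$, with $k\in\mathbb Z$ and $|s|\le3$. Then

$$\sqrt b\,\Big|\frac{\partial H}{\partial z_{j,l}}\Big|=|q'(s)-A^\pm\kappa\phi'(s)|,\tag{11}$$

where $A^+$ appears for even $k$ and $A^-$ for odd $k$.

Call the coordinate *good* if $1<\kappa s<2$, and *bad* otherwise. A bad coordinate falls into one of two cases.

- If $2\le|s|\le3$, the choice of $q$ makes (11) at least $1\ge\delta\lambda_j$.
- If $-2<\kappa s\le1$, then $\phi'(s)=1$ and $\kappa q'(s)=q'(\kappa s)\le0$. So (11) is at least $A^\pm\ge\delta\lambda_j$.

The sum $w_j^++w_j^-$ is the average of $\kappa\phi(s)$ over the block. Good coordinates contribute more than $1$, and bad ones at least $-3$. If $o_j<1$, then $w_j^++w_j^-<1/2$, so more than $b/8$ coordinates are bad. This proves (10).

**(b), gradient of the chain.** Suppose $o_M<1$ and $\|\nabla H\|<c_0$. Let $J=\{j\in[M]:o_j<1\}$. By (10),

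$$\Big(\sum_{j\in J}\lambda_j^2\Big)^{1/2}\le\frac{\sqrt8\,c_0}\delta\le\frac{0.03}{C_0}.\tag{12}$$

If $j\in J$ and $j<M$, then $o_{j+1}\le\lambda_j<1$. Hence $J=\{k,\dots,M\}$ for some $k$, and

$$a=p_k+\sum_{k\le j<M}o_j(p_{j+1}-p_j).$$

Since $o_j\le\lambda_j$, regularity and (12) give $\|a-p_k\|\le0.06\sqrt m$.

The gradient $\nabla_xH$ equals $-m^{-1/2}\sin(\sqrt m\,x-\pi a)$ plus the contribution of the terms $\psi(\rho_j)$. That contribution has norm at most $J_0\cdot\delta\cdot3\cdot10\cdot2=1/8$. Therefore

$$m^{-1/2}\|\sin(\sqrt m\,x-\pi p_k)\|\le c_0+\tfrac18+0.06\pi\le\tfrac12.$$

It follows that $\rho_k=1-\frac2m\|\sin(\sqrt m\,x-\pi p_k)\|^2\ge1/2$. Then $\lambda_k\ge1$, contradicting (12).

**(c)** In $H_j$ we have $o_l=\lambda_l=0$ for $l\ge j$, which gives the first two claims. The phase $p_j$ enters only through $a$, with coefficient $o_{j-1}$. Thus

$$\nabla_{p_j}H_j=\frac{\pi o_{j-1}}m\sin(\sqrt m\,x-\pi a).$$

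For every $p_j$, we have $\|[p_1,\dots,p_j]\|\le(C_0+1)\sqrt m$. The map $\theta\mapsto(o_1,\dots,o_{j-1})$ is $O(1)$-Lipschitz, so $\sqrt m\,x-\pi a$ is $O(\sqrt m)$-Lipschitz. The sine vector has norm at most $\sqrt m$. Hence $\nabla_{p_j}H_j$ is $O(m^{-1/2})$-Lipschitz in $\theta$. Taking $C_1$ large enough completes the proof. ∎

### A.6 Proof of Thm. 5.6

**Step 1: scaling.** Put $\Gamma=2\epsilon/c_0$ and $\varrho=C_1\Gamma/L$. Define

$$F(\theta)=\Gamma\varrho\,H(\theta/\varrho),\qquad F_j(\theta)=\Gamma\varrho\,H_j(\theta/\varrho).$$

Below, the statistics $\rho_j$, $w_j^\pm$ and $o_j$ are evaluated at $\theta/\varrho$. Choose

$$m=\lfloor d/2\rfloor,\quad M=\Big\lfloor\frac{CL}{2C_1^2\Gamma^2}\Big\rfloor,\quad b=\lceil C_2\log d\rceil,\quad n=\Big\lfloor\frac{c_2m^2\sigma^2}{C_1^2\Gamma^2\bar\mu^2}\Big\rfloor,$$

where $c_2$ is a small and $C_2$ a large absolute constant. The constant $c$ in (5) and (6) is chosen last.

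Those conditions give $M\asymp CL/\epsilon^2$, $1\le M\le m$, $b\le m$ and $m+Mb\le d$. They also give $1\le\sigma^2L^2/\epsilon^4\le d^2$, so the range of $\bar\mu$ yields $1\le n\le d^6$.

For regular $P$, Lemma 5.5 shows that $|F|\le C/2$, that $\nabla F$ is $L$-Lipschitz, and that $\|\nabla F\|\ge2\epsilon$ wherever $o_M<1$. Since $Mn\asymp d^2\sigma^2CL/(\bar\mu^2\epsilon^4)$, it suffices to treat $KT\le Mn/2$. Draw all phases and keys independently and uniformly.

**Step 2: the oracle.** With cubes as in Appx. A.4, let

$$f(\theta;\xi)=F(\theta)+\tau Z_{\iota(\theta)}.$$

This is an instance whenever $P$ is regular. Choose $\varsigma$ so small that, with probability at least $0.99$, the $K+1$ points of each iteration are pairwise more than $\varsigma$ apart. This event depends only on the directions. On it, the points lie in distinct cubes, and

$$y_{t,k}=F(\theta_{t-1}+\mu u_{t,k})-F(\theta_{t-1})+\tau Z_{t,k}-\tau Z_{t,0}$$

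with independent noise variables.

Include the directions and the variables $Z_{t,0}$ in the seed. Up to an event of probability $0.01$, the rule is then simulated by a randomized algorithm that asks $KT$ *pairs* $(\theta,\theta')$ with $\|\theta'-\theta\|\le\bar\mu$ and receives $F(\theta')-F(\theta)+\tau Z$ for each. Every iterate $\theta_0,\dots,\theta_{T-1}$ belongs to one of these pairs. Extend the algorithm so that it keeps asking arbitrary such pairs afterwards.

**Step 3: a staged run.** Run this algorithm, with the same seed and noise, through stages $j=1,\dots,M$. In stage $j$, treat the pending pair as follows.

- If $n$ pairs have been answered in this stage, or either point has $\rho_j>1/8$, end the stage and leave the pair pending.
- Otherwise, answer the pair using $F_j$.

By Lemma 5.5(c), the run up to the end of stage $j$ is independent of $(\kappa_l)_{l\ge j}$ and $(p_l)_{l>j}$. For a fixed point, Hoeffding's inequality gives

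$$\mathbb P(w_l^\pm>1/8)\le e^{-b/1152},\qquad\mathbb P(\rho_l>1/8)\le e^{-m/128}.\tag{13}$$

At most $Mn$ pairs are answered in total. A union bound shows that, for every $j$, all points answered in stage $j$ are $j$-closed, except with probability at most $6M^2ne^{-b/1152}$. This is at most $0.01$ when $C_2$ is large.

Outside this exception, every answer equals the answer under $F$. The staged run then coincides with the true run, and every answered point has $o_M=0$.

**Step 4: most stages are long.** Call a stage *short* if it answers fewer than $n$ pairs. Condition on the seed, on $p_l$ and $\kappa_l$ for $l<j$, and on the run before stage $j$. The phase $p_j$ is still uniform. Suppose $\|[p_1,\dots,p_{j-1}]\|\le C_0\sqrt m$, as holds whenever $P$ is regular.

Consider the continuation that answers the next $n$ pairs using $F_j$, without any stopping test. Let $U$ be the set of phases for which one of these $2n$ points has $\rho_j>1/8$. Stage $j$ is short only if $p_j\in U$. By (13), $U$ has measure at most $2ne^{-m/128}\le e^{-m/256}$.

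By Lemma 5.5(c), we may apply Lemma 5.1 with $D=C_1\Gamma\bar\mu/\sqrt m$. This gives

$$\mathbb P(p_j\in U)\le256\,(51c_2+1/m)\le0.01.$$

So for each $j$, the probability that $P$ is regular and stage $j$ is short is at most $0.01$. By Markov's inequality, the probability that $P$ is regular and more than $M/2$ stages are short is at most $0.02$. If at most $M/2$ stages are short, at least $Mn/2\ge KT$ pairs are answered.

**Step 5: conclusion.** Irregularity of $P$ and the exceptions in Steps 2–4 have total probability at most $0.05$. Outside them, $P$ is regular and $\|\nabla F(\theta_t)\|\ge2\epsilon$ for all $t<T$. By averaging, some fixed regular $P$ and fixed keys give this conclusion with probability at least $0.95$. ∎

### A.7 Proof of Thm. 5.7

**A descent inequality.** The Hessian of $F_\mu$ is a ball average of $\nabla^2F$, so its rows have norm at most $L$. The uniform densities on two balls of radius $\mu$ with centers at distance $|s|$ differ in $L^1$ by at most

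$$\frac{2|s|}\mu\cdot\frac{\operatorname{vol}(\mathbb B^{d-1})}{\operatorname{vol}(\mathbb B^d)}\le\frac{\sqrt d\,|s|}\mu.$$

Since $\|\nabla^2F\|\le\sqrt d\,L$, the Hessian of $F_\mu$ changes by at most $L$ over a distance $\mu/d$.

Fix $\bar\theta$, and put $N=\nabla^2F_\mu(\bar\theta)$ and $W(u)=|u^\top Nu|+L$. For all unit vectors $u$ and all $|s|\le\mu/d$,

$$F_\mu(\bar\theta-su)\le F_\mu(\bar\theta)-s\langle\nabla F_\mu(\bar\theta),u\rangle+\tfrac12s^2W(u).\tag{14}$$

For uniform $u$,

$$\mathbb E(u^\top Nu)^2=\frac{(\operatorname{tr}N)^2+2\|N\|_F^2}{d(d+2)}\le L^2.$$

Hence $\mathbb EW\le2L$, while $W\le2\sqrt d\,L$ always. For a difference $y$ taken along $u$ at any fixed base point, (9) now gives

$$\mathbb E[y^2W]\le\big(4\sigma^2+2(\mathbb EY)^2\big)\,2L+2\operatorname{Var}(Y)\cdot2\sqrt d\,L\le25\sigma^2L.\tag{15}$$

**A virtual sequence.** Let $G=2Cd/\mu$. Then $\|\mathbf g_t\|,\|\mathbf m_t\|\le G$, and (5) gives $\alpha G\le\mu/(200d)$. Define $\bar\theta_t=\theta_0-\alpha\sum_{s\le t}\mathbf g_s$. For ZO-SGD, $\bar\theta_t=\theta_t$.

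For the two adaptive methods, $\|\mathbf v_t\|_\infty\le\zeta/T$. Each step therefore differs from $-\alpha\mathbf m_t$ by at most $\alpha G/T$. Since

$$\sum_{s\le t}\mathbf m_s=\sum_{s\le t}\mathbf g_s-\frac{\beta_1}{1-\beta_1}\mathbf m_t,$$

we obtain, for $t\le T$,

$$\|\theta_t-\bar\theta_t\|\le\frac{\alpha G}{1-\beta_1}\le\frac\mu{200\sqrt d},\qquad\|\nabla F_\mu(\theta_t)-\nabla F_\mu(\bar\theta_t)\|\le\frac\epsilon{200}.$$

**Summation.** Apply (14) at $\bar\theta_{t-1}$ with $u=u_{t,1}$ and $s=\alpha d\,y_{t,1}/\mu$, which satisfies $|s|\le\alpha G\le\mu/d$. By (15), the quadratic term has conditional mean at most $25\alpha^2d^2\sigma^2L/(2\mu^2)=\alpha\epsilon^2/32$. Using $\langle a,b\rangle\ge\frac12\|b\|^2-\frac12\|a-b\|^2$, we get

$$\mathbb EF_\mu(\bar\theta_t)\le\mathbb EF_\mu(\bar\theta_{t-1})-\frac\alpha2\mathbb E\|\nabla F_\mu(\theta_{t-1})\|^2+\frac\alpha2\cdot\frac{\epsilon^2}{200^2}+\frac{\alpha\epsilon^2}{32}.$$

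Summing over $t$, and using $|F_\mu|\le C$ and $T\ge32C/(\alpha\epsilon^2)$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\mu(\theta_t)\|^2\le\frac{4C}{\alpha T}+\frac{\epsilon^2}{200^2}+\frac{\epsilon^2}{16}\le\frac{\epsilon^2}4.\qquad∎$$

### A.8 Proof of Thm. 5.8

**Upper bound.** Take $\mu=\epsilon/(3Ld^{1/4})$. Thm. 5.7 and Jensen's inequality bound the average of $\mathbb E\|\nabla F_\mu(\theta_t)\|$ by $\epsilon/2$ after $O(d^{5/2}\sigma^2CL^3/\epsilon^6)$ iterations. Thm. 5.3 bounds the bias by $\epsilon/2$. Hence $\mathcal E_T\le\epsilon$.

**Lower bound.** Let $\bar\mu=480\epsilon/(Ld^{1/4})$. By (5) and (6), $d$ is large enough that $\epsilon/(dL)\le\bar\mu\le\epsilon/L$ and

$$\frac{d^{5/2}\sigma^2CL^3}{\epsilon^6}\le d^{5/2}\Big(\frac{CL}{\epsilon^2}\Big)^3\le d^{11/2}\le2^{d-1}.$$

Fix an update rule with $KT\le\min\{1,c_1/480^2\}\,d^{5/2}\sigma^2CL^3/\epsilon^6$.

If $\mu\le\bar\mu$, Thm. 5.6 gives an instance with $\mathcal E_T\ge1.9\epsilon$.

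If $\mu>\bar\mu$, take $f=F=B_p$ with $p=(1,\dots,1)$ and $\ell=40\epsilon/(\sqrt d\,L)$. Then $A=160\epsilon^2/(\sqrt d\,L)\le C$, $\|\nabla F(0)\|=4\epsilon$ and $\mu\ge12d^{1/4}\ell$. By Lemma 5.2(c), with probability at least $1-KT\,2^{-d}\ge1/2$, every direction satisfies $F(\mu u_{t,k})=0=F(0)$. On that event, (2) and induction give $\theta_t=0$ for all $t\le T$. Hence $\mathcal E_T\ge2\epsilon$. ∎

### A.9 Proof of Cor. 5.9

Each function $u\mapsto\nabla_iF(\theta+\mu u)$ is $L\mu$-Lipschitz. By the spherical Poincaré inequality, their variances sum to at most $dL^2\mu^2/(d-1)\le2L^2\mu^2$.

A uniform point of the unit ball has the form $ru$, with $r$ independent of $u$ and $\mathbb E(1-r)=1/(d+1)$. Therefore

$$\|\mathbb E_u\nabla F(\theta+\mu u)-\nabla F_\mu(\theta)\|\le\frac{\sqrt d\,L\mu}{d+1}\le L\mu.$$

Combining the two bounds gives $\mathbb E_u\|\nabla F(\theta+\mu u)-\nabla F_\mu(\theta)\|\le\sqrt3\,L\mu\le\epsilon/2$. Thm. 5.7 with $\mu=\epsilon/(4L)$ bounds the average of $\mathbb E\|\nabla F_\mu(\theta_t)\|$ by $\epsilon/2$ after $O(d^2\sigma^2CL^3/\epsilon^6)$ iterations, which completes the proof. ∎
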